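\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}

\title{Subset Routing with Sum-Max Rewards:\\ The Exact Constrained Optimum in Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router sends each task to at most $M$ of $K$ experts, sees only the total score of the team, and must respect long-run lower and upper limits on expert usage. For adversarial sum-max rewards, the known guarantees of polynomial size give up a constant fraction of the optimum. We show that this loss can be removed whenever each of $N$ skills ranks the experts in a fixed unknown order, even if the scores themselves are adversarial. Our algorithm, Landmark-OMD, has average regret and constraint violation $\widetilde O(\poly(K,M,N)\,T^{-1/3})$ against the best feasible distribution over \emph{all} teams, with no approximation factor. The exponent $1/3$ is optimal among bounds of polynomial size. The algorithm estimates the values of all teams from polynomially many of them, and certifies these estimates by playing unions of small teams. It extends to arbitrary finite classes of contextual policies. For i.i.d.\ rewards, a variant gives an instance-dependent guarantee with no structural assumption. The running time is $K^{O(M)}$, which is unavoidable under the randomized Exponential Time Hypothesis.
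\end{abstract}

\section{Introduction}

How much reward must a router give up because it sees only the total score of a team? \citet{zh} introduced online routing with sum-max rewards and two-sided operational constraints. Their learner draws $M$ experts independently from one distribution, and competes with the best such distribution that satisfies a linear surrogate of the constraints. Both restrictions can cost a constant fraction of the reward, however long the horizon. Without constraints, the best known guarantees still carry a factor $1-1/e$ \citep{pasteris,nt}. Treating every team as an arm removes the factor, but needs about $\binom KM$ rounds.

Maximum coverage is NP-hard to approximate beyond $1-1/e$ \citep{feige}, so some loss is forced on a learner with little computation. This says nothing about how many \emph{tasks} must be routed before the best policy is known, and tasks are often the scarcer resource. That is the question we address.

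\paragraph{A motivating example.}
Tasks on a crowdsourcing platform call on $N$ skills. Worker $i$ would contribute $V_{t,k,i}\ge0$ to skill $k$ of task $t$, and a team $A$ earns
\[
r_t(A)=\sum_{k=1}^N\max_{i\in A}V_{t,k,i}.
\]
The importance and difficulty of each skill vary arbitrarily between tasks, but the better translator remains the better translator. The platform knows neither the skills nor the rankings. Suppose, for instance, that there are $M$ equally important skills, each held by a different specialist. The best team earns $1$, while $M$ independent draws from any one distribution earn at most $1-(1-1/M)^M$.

We prove that in this model the true constrained optimum can be approached in polynomially many rounds. The relevant parameter is the number $L$ of distinct \emph{level sets} $\{i:V_{t,k,i}>z\}$ in the reward sequence. Fixed rankings give $L\le NK+1$. If the level sets were known, the problem would be a linear bandit in dimension $L$. The difficulty is that they are unknown and may overlap arbitrarily, while their weights are adversarial.

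We never try to recover them. The loss $1-r_t(A)$ is the probability that $A$ misses a random level set, so $1-r_t(A\cup A')$ is an inner product between the miss indicators of $A$ and $A'$. The squared error of a proposed linear relation between small teams can therefore be \emph{measured} by playing unions of those teams. Adding the same experts to every team in the relation cannot increase this error. Polynomially many measurements thus certify relations among exponentially many teams.

\textbf{Landmark-OMD} keeps a short list of landmark teams and expresses every half-size team through them, one expert at a time. A failed certificate produces a new landmark, which can happen only $O(ML\log T)$ times. A correction term makes the bias of the resulting estimates quadratic in the certified error, and mirror descent is run on these estimates.

We make four contributions. First, we prove average regret $\widetilde O(\poly(K,M,L)\,T^{-1/3})$ against the exact constrained optimum (Theorems~\ref{thm:reg1} and~\ref{thm:reg2}). To our knowledge, no polynomial bound on exact regret was known for fixed rankings, even without constraints. Second, we show that the exponent is optimal, as is the trade-off between regret and violation for general team costs (Theorem~\ref{thm:lower}). Third, for \emph{every} i.i.d.\ sum-max reward, we learn all team values in a number of rounds polynomial in an effective dimension (Theorem~\ref{thm:iid}). Finally, we compete with any finite class of contextual policies (Corollary~\ref{cor:ctx}). Our polynomials have high degree, and we do not propose the algorithm for practical use.

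\section{Related Work}

\paragraph{Constrained routing.}
Long-run constraints are central to bandits with knapsacks \citep{bwk,ad}. Our model is that of \citet{zh}, with the learner free to use any distribution over teams. Their algorithm is efficient, allows arbitrary sum-max sequences, and converges at rate $T^{-1/2}$ to its surrogate benchmark. Under upper constraints, and given a null expert, they show that this benchmark is within a factor $1-1/e$ of the best multinomial policy.

\paragraph{Sum-max, submodular, and combinatorial bandits.}
\citet{pasteris} obtain cumulative $(1-1/e)$-regret $\widetilde O(\sqrt{MKT})$ for sum-max rewards. \citet{nt} extend the $\sqrt T$ rate to all monotone submodular rewards, and \citet{wz} treat matroids at rate $T^{2/3}$. For exact regret, lower bounds that grow with the number of teams are known for correlated best-of-$M$ rewards \citep{sjr} and for general nonlinear rewards \citep{hwc}. Some structure is therefore necessary. \citet{hlw} found that, in sparse linear bandits, avoiding a large dimension factor forces cumulative regret $T^{2/3}$. Our lower bound uses their principle that the informative actions are costly.

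\paragraph{Learning from queries and moments.}
The closest result is due to \citet{ch}, who reconstruct a coverage function with a universe of size $L$ from $O(KL)$ value queries. Their queries are exact, have unrestricted size, and address one fixed function. We get one query of size at most $M$ to each function of an adversarial sequence. \citet{kwon} match moments in stochastic latent bandits with per-arm feedback, at a cost exponential in the smaller of the episode length and the number of latent types.

Several of our tools have precedents. Low-degree relations in a positive semidefinite moment matrix determine higher moments by flat extension \citep{cf}. Growing a basis of prefixes comes from automata learning \citep{beimel}, and bounded-coefficient bases come from \citet{ak}. \citet{mahajan} and \citet{lm} develop robust versions for sequence models with conditional samples; the latter also use projections to stop errors from compounding. We also use the standard log-determinant potential \citep{aps}.

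\section{Problem Setup}
\label{sec:setup}

Fix $2\le M\le K$ and a horizon $T\ge2$. A \emph{team} is a member of $\cA:=\{A\subseteq[K]:|A|\le M\}$. In round $t$ the learner chooses a random team $A_t$ and observes only $r_t(A_t)$. Nature fixes $r_1,\dots,r_T$ in advance. The notation $\widetilde O$ hides logarithmic factors.

\paragraph{Sum-max reward.}
Each $r_t$ is given by a matrix $V_t\in\mathbb R_{\ge0}^{N\times K}$ as in the introduction, with $r_t(\emptyset)=0$ and $r_t([K])\le1$. The family of level sets is
\[
\cD:=\bigl\{\{i:V_{t,k,i}>z\}:\ t\in[T],\ k\in[N],\ z\ge0\bigr\}.
\]
The learner is told only a number $L\ge|\cD|$. Three examples follow.
\begin{itemize}
\item If each skill $k$ has an ordering of the experts along which $V_{t,k,\cdot}$ is nonincreasing for every $t$, one can take $L=NK+1$.
\item If the rounds alternate arbitrarily among $J$ such systems of rankings, one can take $L=JNK+1$.
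\item Suppose the experts have unknown positions in $\mathbb R^p$, and each row of each $V_t$ is a nonincreasing function of the distance to an arbitrary point, as in facility location. Balls have VC dimension $p+1$, so one can take $L=(K+1)^{p+1}$ for any $N$.
\end{itemize}

\paragraph{Operational constraints.}
Each team has a known cost $\ell(A)\in[0,\bar\ell]^d$, and the average cost should lie in a closed convex set $S$. \citet{zh} use additive costs $\ell(A)=\sum_{i\in A}c_i$ and a box $S$. We assume only that
\[
\cP:=\{p\in\Delta(\cA):\ \E_{A\sim p}\,\ell(A)\in S\}
\]
is nonempty, where $\Delta(\cA)$ is the set of distributions on $\cA$. Equality constraints are allowed.

\paragraph{Benchmark and performance criteria.}
Let $\OPT:=\max_{p\in\cP}\frac1T\sum_t\E_{A\sim p}\,r_t(A)$. This is at least as large as both the surrogate and the original multinomial benchmark of \citet{zh}. We measure
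\[
\cR_1(T):=\OPT-\frac1T\sum_{t=1}^Tr_t(A_t),\qquad
\cR_2(T):=\mathrm{dist}\Bigl(\frac1T\sum_{t=1}^T\ell(A_t),\,S\Bigr).
\]

\section{Landmark-OMD}
\label{sec:alg}

We first reduce the values of all teams to those of a small query set. We then describe how this set is found online.

\subsection{Reward Reduction}
\label{sec:reduction}

\begin{lemma}[Losses are moments]\label{lem:moments}
For each $t$ there is a distribution $\mu_t$ on $\cD$ such that $1-r_t(A)=\mu_t\{D:D\cap A=\emptyset\}$ for all $A$.
\end{lemma}
\begin{proof}
For $D\ne\emptyset$, let $\mu_t(D):=\sum_k\int_0^\infty\mathbf 1\{\{i:V_{t,k,i}>z\}=D\}\,dz$. Then $r_t(A)=\sum_{D\cap A\neq\emptyset}\mu_t(D)$. These masses sum to $r_t([K])\le1$. Put the remaining mass on $\emptyset\in\cD$.
\end{proof}

We work with real polynomials in $X_1,\dots,X_K$, and set $X_0:=1$ to represent an empty seat. Let $f(D)$ be the value of $f$ at $X_i=\mathbf 1\{i\notin D\}$, and put
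\[
u_t(f):=\sum_D\mu_t(D)f(D),\qquad \|f\|_t:=u_t(f^2)^{1/2}.
\]
Let $\|f\|_{\mathrm c}$ be the sum of the absolute values of the coefficients. Then $|f(D)|\le\|f\|_{\mathrm c}$ and $\|fg\|_{\mathrm c}\le\|f\|_{\mathrm c}\|g\|_{\mathrm c}$. To \emph{play} a monomial $q$ of degree at most $M$ is to route to the experts that appear in it. By Lemma~\ref{lem:moments}, this reveals $u_t(q)$.

\paragraph{Landmarks and queries.}
Let $m:=\lfloor M/2\rfloor$. A \emph{word} $w$ is a string over $\{0,\dots,K\}$ of length $|w|\le m$. Write $X_w:=\prod_jX_{w_j}$, and let $w_{\le j}$ and $w_{>j}$ denote its prefix and suffix. The learner keeps a nonempty list $\cB$ of at most $n$ words of length $m$, called \emph{landmarks}. Define
\[
B_j:=\{X_{b_{\le j}}:b\in\cB\},\qquad
C_j:=\Bigl\{\sum_{b\in\cB}\alpha_bX_{b_{\le j}}:\|\alpha\|_2\le1\Bigr\}\qquad(0\le j\le m).
\]
For $j\ge1$, let $E_j:=B_{j-1}\{X_0,\dots,X_K\}$, where products of sets are taken elementwise. Note that $B_j\subseteq E_j$, and that $\|f\|_{\mathrm c}\le\sqrt n$ for $f\in C_j$. Let $E_{\mathrm{mid}}$ be $\{X_0,\dots,X_K\}$ if $M$ is odd and $\{1\}$ if $M$ is even. The query set is
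\[
\cQ:=\bigcup_{j=1}^m\bigl(E_jE_j\ \cup\ E_jB_{m-j}B_mE_{\mathrm{mid}}\bigr).
\]
It has at most $Q:=2mn^3(K+1)^2$ members. Each has degree at most $M$ and can be played.

\paragraph{Decoders and their test.}
Let $\widehat U$ be a linear functional on $\mathrm{span}\,\cQ$, which will hold the estimated moments. We approximate each $X_w$ by a \emph{decoder} $h(w)\in C_{|w|}$. The empty word has decoder $1$. If $w$ is the word $v$ followed by the letter $i$, define
\begin{equation}\label{eq:decoder}
h(w)\in\operatorname*{arg\,min}_{f\in C_{|w|}}\widehat U\bigl((X_ih(v)-f)^2\bigr),\qquad e(w):=X_ih(v)-h(w),
\end{equation}
with ties broken by a fixed rule. Given a tolerance $\lambda>0$, a nonempty word \emph{passes} if $\widehat U(e(w)^2)\le7m^2\lambda$, and \emph{fails} otherwise.

\begin{lemma}[Certificate or new direction]\label{lem:test}
Let $\nu$ be a finite nonnegative measure on subsets of $[K]$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Suppose $|\widehat U(q)-\int q\,d\nu|\le\lambda/(4n)$ for all $q\in\cQ$.
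\begin{enumerate}
\item[(a)] If $w$ passes, then $\|e(w)\|^2\le8m^2\lambda$.
\item[(b)] If $w$ fails, then for some $1\le j\le|w|$ the distance from $X_{w_{\le j}}$ to $C_j$ exceeds $\sqrt\lambda$.
\end{enumerate}
\end{lemma}

\paragraph{Estimating a full team.}
List the members of $A\in\cA$ in increasing order and pad the list with zeros to length $M$. Split it into a word $w$ of length $m$, a middle letter $i$, and a word $w'$ of length $m$. If $M$ is even, take $i=0$. The natural proxy $X_ih(w)h(w')$ has bias of first order in the residuals $e$. We cancel the first-order term by setting
\begin{equation}\label{eq:proxy}
\begin{gathered}
\rho(w):=\sum_{j=1}^me(w_{\le j})\,h(w_{>j}),\\
P_A:=X_i\bigl[h(w)h(w')+\rho(w)h(w')+h(w)\rho(w')\bigr].
\end{gathered}
\end{equation}

\begin{lemma}[Second-order bias]\label{lem:bias}
We have $P_A\in\mathrm{span}\,\cQ$ and $\|P_A\|_{\mathrm c}\le H:=5mn^{3/2}$. Let $s_t:=\sum_{j=1}^m\max_{|v|=j}\|e(v)\|_t$. Then, for every word $w$ and team $A$,
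\[
\|X_w-h(w)\|_t\le s_t,\qquad |u_t(P_A)-(1-r_t(A))|\le3\sqrt n\,s_t^2 .
\]
\end{lemma}

Lemmas~\ref{lem:test} and~\ref{lem:bias} are proved in Appendix~\ref{app:aux}. Neither uses the bound $L$.

\subsection{Landmark-OMD Algorithm}

Given an exploration rate $\gamma\in(0,1]$, set
\begin{gather*}
n:=1+\lceil3mL\ln(1+T^2)\rceil,\qquad \Lambda:=\ln(2QT^3),\qquad \zeta:=3\sqrt{TQ\Lambda/\gamma},\\
\lambda:=4n\zeta,\qquad \eta:=\sqrt{\gamma\ln|\cA|/(TQH^2)}.
\end{gather*}
Our bounds are stated in terms of
\[
W:=m^3n^{7/2}\sqrt{Q\Lambda}=\widetilde O\bigl(M^{17/2}L^5K\bigr).
\]

\begin{algorithm}[H]
\caption{Landmark-OMD}\label{alg:main}
\begin{enumerate}
\item Let $\cB$ contain only the all-zero word. Set $\widehat U:=0$, and let $p_1$ be the member of $\cP$ with maximum entropy.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Compute the decoders~\eqref{eq:decoder}. If some word fails and $|\cB|<n$, start a new \emph{epoch}: pad one failing word with zeros to length $m$, append it to $\cB$, update $\cQ$, reset $\widehat U:=0$, and recompute the decoders.
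\item Form the proxies $P_{t,A}$ by~\eqref{eq:proxy}.
\item With probability $\gamma$, play a uniformly random $q_t\in\cQ$ and set
\[
\widehat u_t(f):=\tfrac{|\cQ|}{\gamma}\,(1-r_t(A_t))\cdot(\text{coefficient of $q_t$ in $f$}).
\]
Otherwise draw $A_t\sim p_t$ and set $\widehat u_t:=0$.
\item Set $\widehat U\leftarrow\widehat U+\widehat u_t$ and $g_t(A):=\widehat u_t(P_{t,A})$ for $A\in\cA$.
\item Set $p_{t+1}:=\operatorname*{arg\,min}_{p\in\cP}\{\eta\langle p,g_t\rangle+\KL(p\|p_t)\}$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The next proposition is the core of the analysis. The decoders are fitted to past rounds, yet they predict the current adversarial reward for all teams at once.

\begin{proposition}[Uniform estimation]\label{prop:est}
If $\gamma T\ge Q\Lambda$, then
\[
\E\sum_{t=1}^T\max_{A\in\cA}\bigl|u_t(P_{t,A})-(1-r_t(A))\bigr|\le330\,W\sqrt{T/\gamma}.
\]
\end{proposition}

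\section{Theoretical Guarantees}

All remaining proofs are in the appendix.

\subsection{Reward and constraint guarantees}

\begin{theorem}[Exact reward regret]\label{thm:reg1}
For every sum-max sequence with at most $L$ level sets, Algorithm~\ref{alg:main} satisfies
\[
\E[\cR_1(T)]\le\gamma+\frac{700\,W}{\sqrt{\gamma T}}.
\]
With $\gamma=\min\{1,(W^2/T)^{1/3}\}$, this is $\widetilde O\bigl(M^{17/3}L^{10/3}K^{2/3}\,T^{-1/3}\bigr)$.
\end{theorem}

No gap, separation, or conditioning parameter appears in the bound.

\begin{theorem}[Constraint regret]\label{thm:reg2}
(a) Algorithm~\ref{alg:main} satisfies $\E[\cR_2(T)]\le\bar\ell\sqrt d\,(\gamma+T^{-1/2})$.

(b) Suppose $S$ contains the ball of radius $\sigma>0$ around the mean cost of some $p^{\mathrm{ref}}\in\Delta(\cA)$. Let $\gamma':=\gamma\bar\ell\sqrt d/\sigma$ and assume $\gamma+\gamma'\le1$. In step (c), move probability $\gamma'$ from $p_t$ to $p^{\mathrm{ref}}$. Then the conditional mean cost lies in $S$ in every round, $\E[\cR_2(T)]\le\bar\ell\sqrt{d/T}$, and the bound of Theorem~\ref{thm:reg1} increases by $\gamma'$.
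\end{theorem}

\subsection{Optimality of the rates}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K\ge2M$ and $4\le T\le\lfloor K/M\rfloor^M$. Consider sequences with $2M+1$ fixed rankings and at most $2M+2$ level sets.
\begin{enumerate}
\item[(a)] Without constraints, every learner has $\E[\cR_1(T)]\ge T^{-1/3}/(30M)$ on some such sequence.
\item[(b)] There is a cost $\ell:\cA\to\{0,1\}$, with target $S=\{0\}$, for which the following holds for all $\gamma\ge1/T$. Every learner with $\E[\cR_2(T)]\le\gamma$ on all such sequences has $\E[\cR_1(T)]\ge1/(30M\sqrt{\gamma T})$ on one of them.
\end{enumerate}
\end{theorem}

Taking $K=2M$ and $T=2^M$ in (a) rules out every bound $\poly(K,M,L)\,T^{-a}$ with $a>1/3$. Part (b) matches the term $1/\sqrt{\gamma T}$ of Theorem~\ref{thm:reg1}. Its cost records whether some group of experts is unrepresented, and is not additive.

\begin{remark}[Computation]
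Each round solves $K^{O(M)}$ quadratic problems over a Euclidean ball and one convex program in $|\cA|$ variables. Such a cost is unavoidable. Given a graph on $[K]$, let $V_{t,k,i}=1/K$ if $i$ equals or is adjacent to $k$, and $0$ otherwise. There are at most $K+1$ level sets. Dominating teams earn $1$, and all others earn at most $1-1/K$. If a dominating team exists, a learner with $\E[\cR_1]\le1/(2K)$ plays one with probability at least $1/2$. A polynomial regret bound with time $K^{o(M)}$ per round would thus solve $M$-Dominating Set in randomized time $K^{o(M)}$. This contradicts the randomized Exponential Time Hypothesis \citep{chkx}.
\end{remark}

\subsection{Arbitrary stationary rewards}

Independent noise in the scores reshuffles the rankings and can create exponentially many level sets. The certificates remain valid in that case, and an approximate dimension can replace $L$.

Let the $V_t$ be i.i.d.\ from \emph{any} distribution, and put $\bar r:=\E r_t$ and $\mu:=\E\mu_t$. Let $\dim(\delta)$ be the least dimension of a subspace of $L^2(\mu)$ that is within distance $\delta$ of $X_w$ for every word $w$.

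\begin{theorem}[Instance-dependent learning]\label{thm:iid}
There is a procedure that receives only $K$, $M$ and $\varepsilon,\beta\in(0,1)$, plays only teams in $\cA$, and has the following guarantee. With probability at least $1-\beta$, it stops after
\[
\poly\bigl(K,\ M,\ 1/\varepsilon,\ \ln(1/\beta),\ \dim(\varepsilon/(9M^2))\bigr)
\]
rounds and returns $\widehat r$ with $\max_{A\in\cA}|\widehat r(A)-\bar r(A)|\le\varepsilon$.
\end{theorem}

Maximizing $\langle p,\widehat r\rangle$ over $\cP$ then gives an exactly feasible $2\varepsilon$-optimal policy, even if the constraints are revealed only afterwards. The proof needs only independent unbiased observations in $[0,1]$. In particular, the values of a coverage function with a small universe can be learned in the presence of noise from polynomially many queries of size at most $M$.

The next corollary covers independent score noise, such as the stationary Beta model in the experiments of \citet{zh}.

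\begin{corollary}[Independent noise]\label{cor:noise}
Suppose each i.i.d.\ task has one of $J$ hidden types. Given the type, suppose the entries of $V_t$ are independent, with arbitrary laws on $[0,1/N]$. Then $\dim(\delta)\le JN\,K^{O(\ln(2/\delta))}$ for $\delta\in(0,1)$. Hence $\poly(J,N,\ln(1/\beta))\,K^{O(\ln(M/\varepsilon))}$ rounds suffice in Theorem~\ref{thm:iid}.
\end{corollary}

\begin{remark}[Some structure is necessary]
Consider a hidden-parity instance of the kind used by \citet{sjr}. There is one skill, and the scores are fair bits conditioned to have odd parity on a hidden $M$-set $O$. The team $O$ earns $1$. Every other team earns at most $1-2^{-M}$ on average, and its feedback has the same law as without the conditioning. Accuracy $\varepsilon=2^{-M-2}$ therefore needs $\Omega(\binom KM)$ rounds. Taking $M\approx\log_2K$ shows that $L$ cannot be removed from Theorem~\ref{thm:reg1}. The instance has $J\le1/\varepsilon$ types, so an exponent of order $\ln(1/\varepsilon)$ is also necessary in Corollary~\ref{cor:noise}.
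\end{remark}

\subsection{Contextual extension}

Return to adversarial rewards, and suppose that nature also fixes contexts $x_t$, each revealed before its task is routed. Let $\Pi$ be a finite class of at least two maps from contexts to teams. Let $\cP\subseteq\Delta(\Pi)$ be a known nonempty closed convex set of admissible mixtures. Run Algorithm~\ref{alg:main} over $\Pi$: route to $\pi(x_t)$ with $\pi\sim p_t$, use $g_t(\pi):=\widehat u_t(P_{t,\pi(x_t)})$, and replace $\ln|\cA|$ by $\ln|\Pi|$ in $\eta$.

\begin{corollary}[Contextual regret]\label{cor:ctx}
If there are at most $L$ level sets, the expected average regret against the best mixture in $\cP$ is at most
\[
\gamma+\frac{660\,W+2H\sqrt{Q\ln|\Pi|}}{\sqrt{\gamma T}}.
\]
Theorem~\ref{thm:reg2}(a) continues to hold in either of two cases:
\begin{enumerate}
\item[(i)] every $p\in\cP$ has mean cost in $S$ at every context;
\item[(ii)] the pairs $(x_t,V_t)$ are i.i.d., and every $p\in\cP$ has mean cost in $S$ after averaging over the context.
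\end{enumerate}
\end{corollary}

The number of contexts does not enter the bound. Case (ii) lets the benchmark use an expert heavily on the tasks it suits and rarely elsewhere, which a per-context constraint can forbid.

\section{Conclusion}

When skills rank experts consistently, aggregate feedback forces no constant-factor loss. The best feasible randomized team can be matched after polynomially many rounds, at the optimal rate $T^{-1/3}$, and the remaining obstacle is computational. We leave open the best polynomial in $K$, $M$ and $L$, and whether additive costs allow violation $T^{-1/2}$ at this regret without a margin. We also do not know whether, for fixed $\varepsilon$, polynomially many rounds suffice on all sum-max sequences.

\appendix

\section{Auxiliary Lemmas}
\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:test}}

\textbf{Step 1: squared errors are estimated within $\lambda$.}
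Let $|v|=j-1$ and $f\in C_j$. The polynomial $X_ih(v)-f$ lies in $\mathrm{span}\,E_j$ and has coefficient norm at most $2\sqrt n$. Its square lies in $\mathrm{span}\,\cQ$ and has coefficient norm at most $4n$. Hence
\begin{equation}\label{eq:sq}
\bigl|\widehat U((X_ih(v)-f)^2)-\|X_ih(v)-f\|^2\bigr|\le\lambda .
\end{equation}
This proves (a).

\textbf{Step 2: a decoder is nearly a projection.}
View polynomials as elements of $L^2(\nu)$, where $C_j$ is compact and convex. Write $f^*$ for the projection of $f$ on $C_j$. Fix $j\le|w|$, and put
\[
x:=X_{w_{\le j}},\qquad y:=X_{w_j}h(w_{\le j-1}),\qquad h:=h(w_{\le j}).
\]
By~\eqref{eq:decoder} and~\eqref{eq:sq}, $\|y-h\|^2\le\|y-y^*\|^2+2\lambda$. Since $h\in C_j$, convexity gives $\|y-h\|^2\ge\|y-y^*\|^2+\|y^*-h\|^2$. Therefore $\|y^*-h\|\le\sqrt{2\lambda}$.

\textbf{Step 3: errors accumulate additively.}
Let $a_j:=\|x-h\|$ and $\tau_j:=\|x-x^*\|$, with $a_0=0$. Since $0\le X_{w_j}\le1$, we have $\|x-y\|\le a_{j-1}$. Projection on a convex set is nonexpansive, so
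\begin{align*}
a_j&\le\|x-x^*\|+\|x^*-y^*\|+\|y^*-h\|\le\tau_j+a_{j-1}+\sqrt{2\lambda},\\
\|e(w_{\le j})\|&\le\|y-y^*\|+\sqrt{2\lambda}\le\|y-x^*\|+\sqrt{2\lambda}\le\tau_j+a_{j-1}+\sqrt{2\lambda}.
\end{align*}
If $\tau_j\le\sqrt\lambda$ for all $j\le|w|$, induction gives $\|e(w)\|\le m(1+\sqrt2)\sqrt\lambda$. By~\eqref{eq:sq}, $\widehat U(e(w)^2)\le6m^2\lambda+\lambda$, so $w$ passes. This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Each term $X_ie(w_{\le j})h(w_{>j})h(w')$ lies in the span of $E_jB_{m-j}B_mE_{\mathrm{mid}}$ and has coefficient norm at most $2n^{3/2}$. The same holds with $w$ and $w'$ exchanged. The term $X_ih(w)h(w')$ lies in the span of $E_mB_0B_mE_{\mathrm{mid}}$ and has coefficient norm at most $n$. Thus $P_A\in\mathrm{span}\,\cQ$ and $\|P_A\|_{\mathrm c}\le n+4mn^{3/2}\le H$.

For any word $w$, the definition of $e$ gives the telescoping identity
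\[
X_w-h(w)=\sum_{j=1}^{|w|}e(w_{\le j})X_{w_{>j}}.
\]
Monomials take values in $\{0,1\}$, so $\|X_w-h(w)\|_t\le s_t$. For $|w|=m$, subtract $\rho(w)$ and apply Cauchy--Schwarz:
\[
\E_{\mu_t}|X_w-h(w)-\rho(w)|\le\sum_{j=1}^m\|e(w_{\le j})\|_t\,\|X_{w_{>j}}-h(w_{>j})\|_t\le s_t^2.
\]
Write $h,\rho$ and $h',\rho'$ for the polynomials of $w$ and $w'$. Expanding both sides shows that
\[
X_iX_wX_{w'}-P_A=X_i\bigl[(X_w-h)(X_{w'}-h')+(X_w-h-\rho)h'+h(X_{w'}-h'-\rho')\bigr].
\]
Pointwise, $|h|,|h'|\le\sqrt n$. The right side therefore has mean absolute value at most $(1+2\sqrt n)s_t^2$ under $\mu_t$. Finally, $u_t(X_iX_wX_{w'})=1-r_t(A)$. \qed

\subsection{Counting new directions}

\begin{lemma}\label{lem:count}
Let $\phi_1,\dots,\phi_k$ be vectors in a Hilbert space with $\|\phi_a\|^2\le\Gamma$, all within distance $\sqrt\lambda/2$ of a subspace $F$ of dimension at most $k_0$. Suppose $\|\phi_a-\sum_{b<a}\alpha_b\phi_b\|\ge\sqrt\lambda$ for every $a$ and every $\|\alpha\|_2\le1$. Then $k\le3k_0\ln(1+k\Gamma/\lambda)$.
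\end{lemma}
\begin{proof}
Let $G_a$ be the Gram matrix of $\phi_1,\dots,\phi_a$. The Schur complement formula gives
\[
\frac{\det(I+G_a/\lambda)}{\det(I+G_{a-1}/\lambda)}
=1+\min_\alpha\Bigl\{\|\alpha\|_2^2+\lambda^{-1}\Bigl\|\phi_a-\sum_{b<a}\alpha_b\phi_b\Bigr\|^2\Bigr\}\ge2.
\]
Write $G_k=G_F+G_\perp$, using the components in $F$ and in $F^\perp$. The matrix $G_F$ has rank at most $k_0$ and trace at most $k\Gamma$. By concavity of $\ln\det$,
\[
k\ln2\le\ln\det(I+G_F/\lambda)+\operatorname{tr}(G_\perp)/\lambda\le k_0\ln(1+k\Gamma/\lambda)+k/4 .
\]
The claim follows because $\ln2-1/4>1/3$.
\end{proof}

\section{Proof of Proposition~\ref{prop:est}}

Let $\E_t$ denote expectation given the history before step (c) of round $t$. The current query set $\cQ_t$, the proxies $P_{t,A}$ and the distribution $p_t$ are determined by this history. For $f\in\mathrm{span}\,\cQ_t$, the definition of $\widehat u_t$ gives
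\begin{equation}\label{eq:iw}
\E_t\widehat u_t(f)=u_t(f),\qquad |\widehat u_t(f)|\le\frac Q\gamma\|f\|_{\mathrm c},\qquad \E_t\widehat u_t(f)^2\le\frac Q\gamma\|f\|_{\mathrm c}^2.
\end{equation}

\textbf{Step 1: concentration.}
List $\cQ_t$ in lexicographic order as $q_{t,1},q_{t,2},\dots$. For $a\le Q$, let $\xi_{t,a}:=\widehat u_t(q_{t,a})-u_t(q_{t,a})$, or $0$ if $a>|\cQ_t|$. These are martingale differences whose absolute values and conditional variances are at most $Q/\gamma$. Fix $a$ and an interval of rounds. By Freedman's inequality \citep{freedman}, with probability at least $1-2e^{-\Lambda}$ their sum over the interval has absolute value at most
\[
\sqrt{2TQ\Lambda/\gamma}+\tfrac23Q\Lambda/\gamma\le\zeta .
\]
The last inequality uses $\gamma T\ge Q\Lambda$. A union bound over $a$ and at most $T^2$ intervals gives an event $\mathcal E$ of probability at least $1-1/T$.

The query set is constant within an epoch. So on $\mathcal E$, whenever decoders are computed, Lemma~\ref{lem:test} applies with $\nu$ equal to the sum of the $\mu_s$ over the rounds accumulated in $\widehat U$. We work on $\mathcal E$ in Steps 2 and 3.

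\textbf{Step 2: the list never overflows.}
Suppose failures occur in at least $n$ rounds, and consider the first $n$ such rounds. Charge each to a level $j$ given by Lemma~\ref{lem:test}(b) for the chosen failing word. In the $n$th round, choose any failing word.

Fix $j$, and let $\phi_1,\dots,\phi_k$ be the monomials of the length-$j$ prefixes charged to $j$, in order. Regard them as elements of $L^2(\sum_{t\le T}\mu_t)$. This space has dimension at most $L$, and its norm dominates the norm of every epoch. When $\phi_a$ is charged, its predecessors are already prefixes of landmarks. Hence $C_j$ contains all their combinations with $\|\alpha\|_2\le1$.

Lemma~\ref{lem:count} now applies with $k_0=L$ and $\Gamma=T$. Since $k\le T$ and $\lambda\ge1$, it gives $k\le3L\ln(1+T^2)$. Summing over $j$ gives $n\le3mL\ln(1+T^2)$, contrary to the choice of $n$.

So every failure starts a new epoch. After a reset we have $\widehat U=0$, and all words pass. Consequently all words pass in step (b) of every round.

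\textbf{Step 3: from past rounds to the current round.}
Let $I_t$ be the set of rounds before $t$ in the same epoch. Define matrices indexed by $E_j$:
\[
G_{t,j}:=\bigl(u_t(qq')\bigr)_{q,q'\in E_j}\succeq0,\qquad Z_{t,j}:=\zeta I+\sum_{s\in I_t}G_{s,j}.
\]
Let $\kappa_{t,j}$ be the largest eigenvalue of $Z_{t,j}^{-1/2}G_{t,j}Z_{t,j}^{-1/2}$. For $|w|=j$, identify $e(w)$ with its coefficient vector, whose squared Euclidean norm is at most $4n$. Lemma~\ref{lem:test}(a) gives
\begin{equation}\label{eq:kappa}
\|e(w)\|_t^2\le\kappa_{t,j}\;e(w)^\top Z_{t,j}\,e(w)\le\kappa_{t,j}(4n\zeta+8m^2\lambda)\le9m^2\lambda\,\kappa_{t,j}.
\end{equation}
The right side does not depend on $w$.

Since $\operatorname{tr}G_{t,j}\le n(K+1)\le\zeta$, we have $\kappa_{t,j}\le1$. Therefore
\[
\frac{\det(Z_{t,j}+G_{t,j})}{\det Z_{t,j}}\ge1+\kappa_{t,j}\ge2^{\kappa_{t,j}}.
\]
These ratios telescope within an epoch. The sum of the $G_{t,j}$ over an epoch is a Gram matrix of functions on $\cD$, so it has rank at most $L$. Its trace is at most $T\zeta$. Thus the $\kappa_{t,j}$ sum to at most $L\log_2(1+T)$ over the epoch. There are $m$ levels and at most $n$ epochs, so
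\[
\sum_{t,j}\kappa_{t,j}\le nmL\log_2(1+T)\le n^2 .
\]
By~\eqref{eq:kappa} and Cauchy--Schwarz, $\sum_ts_t^2\le9m^3n^2\lambda$.

\textbf{Step 4: aggregate bound.}
On $\mathcal E$, Lemma~\ref{lem:bias} bounds the sum in the proposition by
\[
27m^3n^{5/2}\lambda=324\,W\sqrt{T/\gamma}.
\]
The sum is always at most $T(1+H)$. So the complement of $\mathcal E$ contributes at most $1+H\le6W$ to its expectation. \qed

\section{Proofs of Theorems~\ref{thm:reg1} and~\ref{thm:reg2} and Corollary~\ref{cor:ctx}}

\begin{proof}[Proof of Theorem~\ref{thm:reg1}]
We show that
\begin{equation}\label{eq:main}
\E[\cR_1(T)]\le\gamma+\frac{660\,W+2H\sqrt{Q\ln|\cA|}}{\sqrt{\gamma T}}.
\end{equation}
This suffices, because $\ln|\cA|\le M\ln(K+1)\le\frac32m\Lambda$ gives $2H\sqrt{Q\ln|\cA|}\le13W$. We may assume $\gamma T\ge Q\max\{\Lambda,\ln|\cA|\}$, since otherwise the right side of~\eqref{eq:main} exceeds $1$.

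\textbf{Step 1: mirror descent.}
By~\eqref{eq:iw}, $\eta|g_t(A)|\le\eta QH/\gamma\le1$. Let $p^\star$ attain $\OPT$. The iterate $p_{t+1}$ is the KL projection on $\cP$ of the distribution proportional to $p_te^{-\eta g_t}$. The Pythagorean inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
\begin{align*}
\KL(p^\star\|p_{t+1})-\KL(p^\star\|p_t)&\le\eta\langle p^\star,g_t\rangle+\ln\langle p_t,e^{-\eta g_t}\rangle\\
&\le\eta\langle p^\star-p_t,g_t\rangle+\eta^2\langle p_t,g_t^2\rangle .
\end{align*}
Likewise $p_1$ is the projection of the uniform distribution, so $\KL(p^\star\|p_1)\le\ln|\cA|$. Summing and using~\eqref{eq:iw},
\[
\E\sum_t\langle p_t-p^\star,g_t\rangle\le\frac{\ln|\cA|}\eta+\frac{\eta TQH^2}\gamma=2H\sqrt{TQ\ln|\cA|/\gamma}.
\]

\textbf{Step 2: true rewards.}
Let $b_t:=\max_A|u_t(P_{t,A})-(1-r_t(A))|$. Since $\E_tg_t(A)=u_t(P_{t,A})$,
\[
\langle p^\star-p_t,r_t\rangle\le\E_t\langle p_t-p^\star,g_t\rangle+2b_t.
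\]
Also $\E_tr_t(A_t)\ge\langle p_t,r_t\rangle-\gamma$. Summing over $t$ and applying Step 1 and Proposition~\ref{prop:est} proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg2}]
The vectors $\ell(A_t)-\E_t\ell(A_t)$ are martingale differences of norm at most $\bar\ell\sqrt d$. They are orthogonal in $L^2$, so their average has expected norm at most $\bar\ell\sqrt{d/T}$.

Write $\E_t\ell(A_t)=(1-\gamma)y_t+\gamma y_t'$, where $y_t\in S$ is the mean cost of $p_t$ and $y_t'$ is the mean cost of a random query. The average of the $y_t$ lies in $S$, and $\|y_t'-y_t\|\le\bar\ell\sqrt d$. This proves (a).

For (b), let $y^{\mathrm{ref}}$ be the mean cost of $p^{\mathrm{ref}}$. The point $(\gamma y_t'+\gamma'y^{\mathrm{ref}})/(\gamma+\gamma')$ is within distance $\gamma\bar\ell\sqrt d/\gamma'=\sigma$ of $y^{\mathrm{ref}}$, so it lies in $S$. The conditional mean cost is a convex combination of this point and $y_t$. The estimates $\widehat u_t$ are unchanged, and the mean reward falls by at most $\gamma'$ per round.
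\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ctx}]
Proposition~\ref{prop:est} takes the maximum over teams inside the sum. So $b_t$ bounds the bias of $g_t(\pi)$ for every $\pi$, and the proof of~\eqref{eq:main} applies with $\Pi$ in place of $\cA$.

For the constraints, the proof of Theorem~\ref{thm:reg2}(a) needs only $y_t\in S$. In case (i) this is immediate. In case (ii), condition on the rounds before $t$. They determine $p_t$ and are independent of $x_t$, so again $y_t\in S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Choose disjoint groups $F_1,\dots,F_M\subseteq[K]$ of size $\lfloor K/M\rfloor$. A team is a \emph{transversal} if it has one member in each group. Every other team misses a group. For (b), let $\ell(A):=\mathbf 1\{A\text{ is not a transversal}\}$.

We use rewards $r_t(A)=\mathbf 1\{A\cap D_t\ne\emptyset\}$, where the $D_t$ are i.i.d.\ on $\emptyset$ and at most $2M+1$ other sets. Give each of these other sets a skill, whose row is its indicator when the set is drawn and zero otherwise. Every realization is then a sequence of the required kind. Since $\OPT$ is at least the average reward of any fixed transversal, it suffices to bound the expected regret against one.

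\textbf{Step 1: the null instance.}
Under $\mathbb P_0$, the set $D_t$ is a uniformly random group with probability $1/2$, and is $[K]$ or $\emptyset$ with probability $1/4$ each. Transversals have mean reward $3/4$. All other teams have mean at most $3/4-1/(2M)$. Let $n_{\mathrm{bad}}$ be the expected number of rounds in which the learner plays a non-transversal under $\mathbb P_0$. Then
\begin{equation}\label{eq:lb1}
\E_0[\cR_1(T)]\ge\frac{n_{\mathrm{bad}}}{2MT}.
\end{equation}

\textbf{Step 2: hiding one team with $M$ sets.}
There are at least $T$ transversals. So some transversal $O=\{o_1,\dots,o_M\}$, with $o_j\in F_j$, is played at most once in expectation under $\mathbb P_0$. Define
\[
D^{(j)}:=\{o_j\}\cup\bigcup_{l<j}(F_l\setminus\{o_l\}),\qquad j\in[M].
\]
A transversal misses $D^{(j)}$ exactly when $F_j$ is the first group in which it differs from $O$. Thus $O$ meets all $M$ sets, and every other transversal meets exactly $M-1$.

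Let $\epsilon:=1/(10\sqrt{n_{\mathrm{bad}}+1})$. Obtain $\mathbb P_1$ from $\mathbb P_0$ by removing mass $\epsilon(1-1/M)$ from $[K]$ and mass $\epsilon/M$ from $\emptyset$, and adding mass $\epsilon/M$ to each $D^{(j)}$. The mean reward of a nonempty team that misses $a$ of the sets $D^{(j)}$ changes by $\epsilon(1-a)/M$. So $O$ now has mean $3/4+\epsilon/M$, and every other team has mean at most $3/4$.

\textbf{Step 3: indistinguishability.}
The feedback law is unchanged for the empty team and for transversals other than $O$. For the remaining teams, the two Bernoulli means differ by at most $\epsilon$ and lie in $[0.15,0.85]$. Their divergence is therefore at most $\epsilon^2/(0.15\cdot0.85)\le8\epsilon^2$.

By the chain rule, the divergence from the law of the learner's history under $\mathbb P_0$ to its law under $\mathbb P_1$ is at most $8\epsilon^2(n_{\mathrm{bad}}+1)=0.08$. By Pinsker's inequality, their total variation distance is at most $1/5$. Under $\mathbb P_1$, the team $O$ is thus played at most $1+T/5\le T/2$ times in expectation. Hence
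\begin{equation}\label{eq:lb2}
\E_1[\cR_1(T)]\ge\frac\epsilon{2M}=\frac1{20M\sqrt{n_{\mathrm{bad}}+1}}.
\end{equation}

\textbf{Step 4: conclusion.}
For (a), use~\eqref{eq:lb1} if $n_{\mathrm{bad}}\ge T^{2/3}$. Otherwise $n_{\mathrm{bad}}+1\le2T^{2/3}$, and~\eqref{eq:lb2} gives the claim. For (b), $n_{\mathrm{bad}}=T\,\E_0[\cR_2(T)]\le\gamma T$. So $n_{\mathrm{bad}}+1\le2\gamma T$, and~\eqref{eq:lb2} again gives the claim. \qed

\section{Proofs of Theorem~\ref{thm:iid} and Corollary~\ref{cor:noise}}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
\textbf{Step 1: the procedure.}
Set $\sqrt\lambda:=\varepsilon/(18m^2)$ and start with the all-zero landmark. Let $n$ now denote the current number of landmarks. In each epoch, play every $q\in\cQ$ repeatedly, and let $\widehat U(q)$ be the average observed loss. By Hoeffding's inequality, $O((n/\lambda)^2\ln(Qn/\beta))$ plays per query make all estimates accurate within $\lambda/(4n)$, except with probability $\beta/(2n^2)$. These probabilities sum to less than $\beta$, so assume that all estimates are accurate.

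Compute the decoders. If a word fails, pad it, append it to $\cB$, and begin a new epoch. Otherwise stop and return $\widehat r(A):=1-\widehat U(X_ih(w)h(w'))$, where $A$ is split as in Section~\ref{sec:reduction}.

\textbf{Step 2: accuracy.}
All norms are in $L^2(\mu)$. On stopping, Lemma~\ref{lem:test}(a) and the telescoping identity in the proof of Lemma~\ref{lem:bias} give $\|X_w-h(w)\|\le3m^2\sqrt\lambda=\varepsilon/6$ for every word. Therefore
\[
\E_\mu|X_wX_{w'}-h(w)h(w')|\le\|X_w-h(w)\|+\|h(w)\|\,\|X_{w'}-h(w')\|\le\varepsilon/2 .
\]
Multiplying by $X_i$ does not increase this error. Replacing the true moments by $\widehat U$ adds at most $n\cdot\lambda/(4n)\le\varepsilon/2$.

\textbf{Step 3: number of epochs.}
Let $k_0:=\dim(\varepsilon/(9M^2))$, and note that $\varepsilon/(9M^2)\le\sqrt\lambda/2$. Charge failures to levels as in the proof of Proposition~\ref{prop:est}. By Lemma~\ref{lem:count} with $\Gamma=1$, the number $k$ charged to any level up to any time satisfies $k\le3k_0\ln(1+k/\lambda)$. Hence $k=O(k_0\ln(2k_0/\lambda))$. There are thus $O(Mk_0\ln(k_0M/\varepsilon))$ epochs, each of polynomial length.
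\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Draw a type $\theta$ and its matrix $V$. Independently, draw a uniform skill $k$ and a uniform $z\in[0,1/N]$. Then $D:=\{i:V_{k,i}>z\}$ has law $\mu$. It suffices to find a suitable subspace on this larger probability space. Indeed, conditional expectation given $D$ is a linear contraction that fixes every $X_w$.

Split the range of $z$ into $\lceil3/\delta^2\rceil$ equal cells. Put $s:=\ln(3/\delta^2)$ and $a:=\lceil7s\rceil$. Let $F$ consist of the functions that, for each type, skill and cell, are polynomials of degree less than $a$ in $X_1,\dots,X_K$. Its dimension is at most $JN\lceil3/\delta^2\rceil(K+1)^a$.

Fix a word $w$, let $A$ be its set of experts, and put $Y:=|A\cap D|$. Then $X_w=\mathbf 1\{Y=0\}$. Given $(\theta,k,z)$, the variable $Y$ is a sum of independent indicators, and its mean $y(z)$ is nonincreasing in $z$. For fixed $(\theta,k)$, approximate $X_w$ as follows.
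\begin{itemize}
\item On cells where $y>s$ throughout, use $0$. The conditional mean squared error is at most $e^{-s}=\delta^2/3$.
\item On cells where $y\le s$ throughout, use $\sum_{l<a}(-1)^l\binom Yl$. By the Bonferroni inequalities, the error is at most $\binom Ya\le3^Y2^{-a}$. Its conditional mean square is at most $e^{8s}4^{-a}\le e^{-s}$.
\item At most one cell remains. It has probability at most $\delta^2/3$, and there we use $0$.
\end{itemize}
The approximation lies in $F$, and its mean squared error is at most $\delta^2$.
\end{proof}

\end{document}
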